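# The restoration–estimation algorithm for NAR processes with two persistent hidden regimes: global consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonparametric autoregression whose regression function is selected by a hidden two-state Markov chain. Fermín, Ríos and Rodríguez proposed to estimate it by alternating a simulation of the regimes with a kernel Robbins–Monro step, from an arbitrary initial labelling. This recursion has wrong fixed points, and a labelling chosen without the data starts it next to one of them. We prove that, if the regimes are persistent enough, a normalized form of the algorithm nevertheless succeeds in a single run. It may start from any balanced labelling, independent of the data, whose runs are long but switch at least as fast as the true ones. After $\log n$ iterations it attains the uniform rate of the complete-data kernel estimator, and it then converges. The regression functions may cross or coincide on intervals, the transition matrix is unknown, and the noise need not be Gaussian.

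## 1. Introduction

Regressions driven by an unobserved Markov chain go back to Goldfeld and Quandt (1973) [11]. Their best known use is Hamilton's (1989) [12] description of the business cycle by two long-lived regimes. For the parametric likelihood theory see Douc *et al.* (2004) [7]. We study the Markov switching nonlinear autoregressive (MS-NAR) process

$$Y_k=r_{X_k}(Y_{k-1})+e_k, \tag{1.1}$$

where only $Y_0,\dots,Y_n$ are observed. The functions $r_i$ and the transition matrix of $X$ are unknown.

Fermín, Ríos and Rodríguez (2014) [8] estimate the $r_i$ by a Robbins–Monro recursion. Starting from an arbitrary labelling of the observations, it draws new labels from their conditional law under the current estimates. It then moves the estimates towards the Nadaraya–Watson estimators computed from these labels. Related kernel versions of the EM algorithm are used for mixtures by Benaglia *et al.* (2009) [1], Franke *et al.* (2011) [10] and Huang *et al.* (2013) [13].

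The basic question is whether the recursion ends near the true functions. The analysis in [8], and the central limit theorem in its sequel [9], concern a limit that is a kernel estimator weighted by conditional probabilities of the regimes. Such an estimator is consistent if the probabilities are computed under the true parameter. But the algorithm computes them under its own limit, so this argument does not distinguish the right fixed point from wrong ones. Wrong ones exist: if all the functions equal the kernel estimator of the pooled sample, the mean iteration does not move. A labelling chosen without the data starts within sampling error of this very point.

Other published guarantees do not settle the question.

- Delyon *et al.* (1999) [5] prove convergence of stochastic approximation EM to stationary points or local maxima of a parametric likelihood.
- Yang *et al.* (2017) [22] analyse the Baum–Welch algorithm when it starts in a ball around the true parameter.
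- Convergence of EM from a random start is known for symmetric two-component Gaussian mixtures (Xu *et al.* [21], Daskalakis *et al.* [4], Wu and Zhou [20]) and for symmetric mixtures of two linear regressions (Kwon *et al.* [14]). These models are parametric and their observations are independent.

In (1.1) the parameter is infinite dimensional, the design depends on the hidden regimes, and a kernel step need not increase the likelihood.

In this work we answer the question for two persistent regimes, under the tail condition E4 below. Theorem 3.1 shows that one run, with no pilot estimator, restart or sample splitting, recovers both functions and the transition matrix. We know of no earlier global result of this kind for a nonparametric switching model.

The proof follows the whole trajectory. Near the pooled estimator, the iteration is a power method for an operator that is almost of rank one. Its leading direction is $r_+-r_-$ times a positive function. It therefore has the correct sign pattern along the whole line, which keeps the labels from being exchanged where the curves cross. The simulation noise excites this direction. A number of further steps that does not depend on $n$ leads to a neighbourhood of the truth, where the iteration contracts.

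We borrow several ideas. A power-method phase also drives the analysis in [20], and the escape of stochastic algorithms from unstable points is classical (Pemantle [17]). We use the contour argument of Peierls [16] and the two-copy argument of van den Berg [2]. The final contraction is a form of the missing information principle of Dempster *et al.* [6].

Section 2 gives the conditions and three tools. Section 3 describes the algorithm and proves the main theorem from three propositions. Section 4 gives examples and the limits of the result. The remaining proofs are in Appendix A.

## 2. Preliminary

### 2.1. Conditions on the model

The regimes are denoted by $+$ and $-$ and identified with $\pm1$. We write $\mathbf 1_i(x)$ for the indicator of $x=i$.

**E1** $\{X_k\}_{k\in\mathbb Z}$ is a stationary Markov chain with $a_i=\mathbb P(X_1=-i\mid X_0=i)>0$. We put $\varepsilon=a_++a_-$ and assume $\varepsilon\le1/4$. The invariant law $\mu_i=a_{-i}/\varepsilon$ satisfies $\mu_\pm\ge\mu_0>0$.

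**E2** The $e_k$ are i.i.d., centred and independent of $X$. They have a known density $\Phi=e^{-V}$, where $V''$ is continuous, positive and bounded.

**E3** The functions $r_\pm$ are continuous, $|r_\pm|\le B$, and $\int(r_+-r_-)^2\Phi\ge\Delta^2>0$.

**E4** One of the following holds:

- (a) $V'$ is bounded and $r_\pm$ have limits at $\pm\infty$;
- (b) $r_\pm$ are constant on $(-\infty,-R]$ and on $[R,\infty)$, for a known $R>0$.

We smooth in the design variable $Z_k=\Pi(Y_{k-1})\in\mathcal Z$. In case (a), $\Pi$ is the distribution function of $\Phi$ and $\mathcal Z=[0,1]$. In case (b), $\Pi$ is the identity on $[-R,R]$ and sends the two remaining half-lines to two isolated points. In both cases $r_\pm$ may be regarded as continuous functions on $\mathcal Z$. Let $\nu$ be the law of $\Pi(e_1)$.

The constants $c,C>0$ and $\rho<1$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\Phi,B,R,\Delta,\mu_0$ and the kernel $K$ below. Constants $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$. The symbols $o(1)$ and $O_P$ refer to $n\to\infty$ with the model fixed.

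For $|m|\le B$,

$$c\,\nu\le \text{law of }\Pi(m+e_1)\le C\,\nu. \tag{2.1}$$

Hence $(X_k,Z_k,Y_k)$ is uniformly ergodic, and we take its stationary version. The bounds (2.1) also hold for the law of $Z_0$ given the whole path $X$. So conditioning on $Z_0$ changes probabilities of events of $X$ by bounded factors.

Put $U_k=(X_k,Z_k)$ and $\Upsilon_k=1+|V'(Y_k)|$. Given the chain $U$, the $Y_k$ are independent, and the law of $Y_k$ depends only on $(U_k,Z_{k+1})$. Moreover,

$$\mathbb E[e^{p\Upsilon_k}\mid U]\le C_p\qquad(p>0). \tag{2.2}$$

This is trivial in case (a). In case (b) it follows from (2.1) and $V'^2\le2\|V''\|_\infty(V-\min V)$.

Define the continuous functions

$$p_i(z)=\mathbb P(X_0=i\mid Z_0=z)\ge c,\qquad \bar r=p_+r_++p_-r_-,\qquad v=p_+p_-(r_+-r_-).$$

Put $\tilde Y_k=Y_k-\bar r(Z_k)$ and $\tilde X_k=\mathbf 1_+(X_k)-\mu_+$. Then $\mathbb E[\tilde Y_0\mid Z_0]=0$ and $\mathbb E[\tilde Y_0\tilde X_0\mid Z_0]=v(Z_0)$.

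The function $m\mapsto\mathbb EV'(e_1+m)$ vanishes at $0$ and has derivative at least $c$ on $[-2B,2B]$. Since $r_i-\bar r=i\,p_{-i}(r_+-r_-)$, we get

$$i\,v(z)\,\mathbb E[V'(\tilde Y_0)\mid X_0=i,Z_0=z]\ge c\,(r_+-r_-)^2(z). \tag{2.3}$$

### 2.2. Forgetting inside a regime

**Lemma 2.1.** *Let $L\ge1$, and let $W$ be a function of $(X_k,Z_k,Y_k)_{|k|\ge L}$ with $|\mathbb E[W\mid U]|\le1$. Then*

$$\mathbb E[W\mid X_0,Z_0,Y_0]=\mathbb E[W\mid X_0]+O(\rho^L+\varepsilon).$$

*If $W_k=f(Z_k,Y_k)$, $|W_k|\le\Upsilon_k$ and $\bar W_i=\mathbb E[W_0\mid X_0=i]$, then for $j\neq0$*

$$\mathbb E[W_j\mid X_0,Z_0,Y_0]=\mathbb EW_0+(1-\varepsilon)^{|j|}(\bar W_+-\bar W_-)\tilde X_0+O(\rho^{|j|}+\varepsilon). \tag{2.4}$$

### 2.3. The restoration law

A parameter is $\psi=(\theta_\pm,\alpha_\pm)$, where $\theta_\pm$ are functions on $\mathcal Z$ and $\alpha_\pm$ are switching probabilities. The true value is $\psi^*=(r_\pm,a_\pm)$. We use the norm

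$$\|\psi\|=\max_i\max(\|\theta_i\|_\infty,\ |\alpha_i|/\varepsilon).$$

Let $P_\alpha$ be the law of the stationary chain with switching probabilities $\alpha_\pm$, and let $\pi$ be its marginal. Put

$$H_k=V(Y_k-\theta_-(Z_k))-V(Y_k-\theta_+(Z_k)).$$

The restoration law is $Q_\psi(x)\propto P_\alpha(x)\exp\sum_kH_k\mathbf 1_+(x_k)$, for $x\in\{+,-\}^n$. If $\#x$ is the number of switches of $x$, then

$$Q_\psi(x)\propto\varpi(x_1)\varpi(x_n)\,\kappa^{\#x}\exp\sum_k(H_k+b)\mathbf 1_+(x_k), \tag{2.5}$$

where

$$\kappa^2=\frac{\alpha_+\alpha_-}{(1-\alpha_+)(1-\alpha_-)},\qquad b=\log\frac{1-\alpha_+}{1-\alpha_-},\qquad \varpi(i)^2=\frac{\pi_i}{1-\alpha_i}.$$

For $\xi\sim Q_\psi$ write $w_k=Q_\psi(\xi_k=+)$ and $q_k=Q_\psi(\xi_k\ne\xi_{k-1})$.

**Lemma 2.2.** *Let $0<\alpha_\pm\le1/4$, and let the $H_k$ be arbitrary real numbers.*

*i) In both directions $\xi$ is a Markov chain with Dobrushin coefficients at most $e^{-\kappa}$. Changing the weights at sites $1$ and $n$, or conditioning on these sites, changes $w_k$ and $q_k$ by at most $Ce^{-\kappa\min(k,n-k)}$. So the law has a limit on $\mathbb Z$, which depends only on $\kappa$ and $(H_k+b)$.*

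*ii) After centring, $\sum g_k\mathbf 1_+(\xi_k)$ and $\sum g_k\mathbf 1\{\xi_k\ne\xi_{k-1}\}$ are sub-Gaussian with variance proxy $C\kappa^{-2}\sum g_k^2$.*

*iii) Suppose $\delta/M\le\alpha_\pm\le M\delta$ and $|H_j|\le x\delta\Upsilon_j$ for all $j$. Put $\Gamma_k=\delta\sum_je^{-\delta|j-k|/(4M)}\Upsilon_j$. Then*

$$|w_k-\pi_+|+\Big|\log\frac{q_k}{2\pi_+\alpha_+}\Big|\le Cx\Gamma_k,$$

$$\Big|w_k-\pi_+-\pi_+\pi_-\sum_j(1-\alpha_+-\alpha_-)^{|j-k|}H_j\Big|\le Cx^2\Gamma_k^2.$$

By (2.2) and Jensen's inequality, every exponential moment of $\Gamma_k$ given $U$ is bounded uniformly in $\delta\le1$.

### 2.4. Kernel averages

**K1** $K$ is a symmetric probability density supported by $[-1,1]$, with $K(0)>0$ and a Lipschitz derivative.

**S1** $h=h_n\to0$, and $nh^2\ge n^{8\iota}$ for some $\iota>0$ and all large $n$.

Put $K_h(z,z')=K((z-z')/h)$ on the interval part of $\mathcal Z$. If either point is isolated, put $K_h(z,z')=\mathbf 1\{z=z'\}$. Lipschitz constants refer to the interval part. For a sequence $f=(f_k)$ and a random variable $\Xi$, let

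$$S_nf(z)=\frac{\sum_{k=1}^nK_h(z,Z_k)f_k}{\sum_{k=1}^nK_h(z,Z_k)},\qquad S\Xi(z)=\frac{\mathbb E[K_h(z,Z_0)\Xi]}{\mathbb EK_h(z,Z_0)}.$$

The pooled estimator is $\hat r=S_nY$. We write $\eta_n=C_\varepsilon\sqrt{\log n/(nh)}$, with $C_\varepsilon$ large.

Consider indices $\psi$ made of a fixed number of reals in $[-M,M]$ and of functions bounded by $M$ with Lipschitz constant at most $M/h$. Here $M$ is any constant that does not depend on $n$. A stationary family $\Xi_k(\psi)$ is called *regular* if:

- $\Xi_0(\psi)$ and its Lipschitz constant in $\psi$, for the supremum norm, are bounded by one variable with all moments finite;
- there are functions $\Xi_0^{(L)}(\psi)$ of $(X_j,Z_j,Y_j)_{|j|\le L}$ such that $\mathbb E\sup_\psi|\Xi_0-\Xi_0^{(L)}|$ decreases exponentially in $L$.

Both bounds must be uniform in $n$.

**Lemma 2.3.** *Assume E1–E4, K1 and S1.*

*i) For a regular family, $\sup_\psi\|S_n\Xi(\psi)-S\Xi_0(\psi)\|_\infty\to0$ in probability. The same holds for plain averages. In particular, $\|\hat r-\bar r\|_\infty\to0$.*

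*ii) With probability tending to one, $\max_k|Y_k|\le C\log n$, $\inf_z\sum_kK_h(z,Z_k)\ge cnh$, and $h\operatorname{Lip}(S_nf)\le C\|S_n|f|\|_\infty$ for all $f$.*

*iii) Let $|f_k|\le1$ be deterministic, and let $A_k(z)$ be $K_h(z,Z_k)\mathbf 1_i(X_k)$ or $K_h(z,Z_k)\mathbf 1_i(X_k)Y_k$. For large $n$, with probability at least $1-1/n$,*

$$\Big|\sum_kf_k\big(A_k(z)-\mathbb EA_k(z)\big)\Big|\le n\eta_n\,\mathbb EK_h(z,Z_0)\quad\text{for all }z.$$

*The same bound holds for $h$ times the derivative of the sum.*

## 3. Main results

### 3.1. Restoration–estimation Robbins–Monro algorithm

To a labelling $x\in\{+,-\}^n$ attach the statistic $s(x)=(F_\pm,G_\pm,\pi_\pm,N)$, where

$$F_i=S_n(\mathbf 1_i(x_k)),\quad G_i=S_n(\mathbf 1_i(x_k)Y_k),\quad \pi_i=\frac1n\sum_k\mathbf 1_i(x_k),\quad N=\frac{\#x}{n-1}.$$

A statistic $s$ defines the parameter $\psi(s)$ by $\theta_i=G_i/F_i$ and $\alpha_i=N/(2\pi_i)$. These are the Nadaraya–Watson estimators and, up to end effects, the transition frequencies. The invariant law of $\alpha$ is exactly $\pi$. The norm $\|s\|$ is the largest supremum norm of the coordinates, with $N$ divided by $\varepsilon$.

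**Step 0.** Choose a labelling $\xi^0$. Set $s^0=s(\xi^0)$ and $\psi^0=\psi(s^0)$.

For $t\ge1$:

**Step R.** Draw $\xi^t$ from $Q_{\psi^{t-1}}$, for instance with the sampler of Carter and Kohn [3].

**Step E.** Set $s^t=s^{t-1}+\gamma_t\,(s(\xi^t)-s^{t-1})$ and $\psi^t=\psi(s^t)$.

**Step A.** If desired, report the average $\bar\theta^t=t^{-1}\sum_{l=1}^t\theta^l$.

A run in which some $\psi^t$ is undefined counts as a failure. Step E can be written

$$\theta_i^t=\theta_i^{t-1}+\frac{\gamma_t}{F_i^t}\big(G_i(\xi^t)-\theta_i^{t-1}F_i(\xi^t)\big).$$

This is the gradient step of [8] for the local least-squares potential, with the gain divided by a running estimate of the curvature. There are two other differences from [8]. We smooth in $Z_k$, and we apply the gains to the transition frequencies as well, as in [5].

Let $m_n(\psi)$ be the mean of $s(\xi)$ under $Q_\psi$, and put $\varsigma^t=s(\xi^t)-m_n(\psi^{t-1})$. Then

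$$s^t=(1-\gamma_t)s^{t-1}+\gamma_t\big(m_n(\psi^{t-1})+\varsigma^t\big). \tag{3.1}$$

**Lemma 3.1.** *For data in an event of probability tending to one, the following holds conditionally on the data and the past, whenever $c\varepsilon\le\alpha^{t-1}_\pm\le1/4$. Each coordinate of $\varsigma^t$, at each $z$, is centred and sub-Gaussian with variance proxy $C_\varepsilon/(nh)$. With probability at least $1-n^{-2}$, both $\|\varsigma^t\|$ and $h\operatorname{Lip}(\varsigma^t)$ are at most $\eta_n$.*

### 3.2. Global consistency

As in the experiments of [8], the gains begin with a constant phase.

**S2** $\gamma_t=1$ for $t\le T_n$, where $\log n\le T_n\le n$. Afterwards $\gamma_{T_n+j}=\gamma'_j$, for a fixed sequence in $(0,1]$ with $\sum\gamma'_j=\infty$ and $\sum\gamma_j'^2<\infty$.

**I1** The labelling $\xi^0$ is deterministic or independent of $(X,Y)$, and $\pi^0_\pm\ge\mu_0$. Its switching rate is $\delta=\alpha^0_++\alpha^0_-$.

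Let $\psi^\circ=\psi(m_n(\psi^*))$. This is the infeasible estimator that weights the observations by the regime probabilities of the true model. Let

$$\beta_n=\max_i\sup_z\big|S\big[\mathbf 1_i(X_0)(r_i(Z_0)-r_i(z))\big](z)\big|.$$

This is the smoothing bias of the complete-data estimator, and it tends to zero by continuity.

**Theorem 3.1.** *Assume E1–E4, K1, S1–S2 and I1. There is $\delta_0>0$, depending only on $\Phi,B,R,\Delta,\mu_0$ and $K$, such that the following holds if*

$$\varepsilon\le\delta\le\delta_0.$$

*With probability tending to one as $n\to\infty$, the algorithm is defined for all $t$, and $\psi^t$ converges to a limit $\psi^\infty$ as $t\to\infty$. After possibly exchanging the two labels, once for the whole run,*

$$\sup_{t\ge\log n}\|\psi^t-\psi^*\|=O_P\Big(\sqrt{\frac{\log n}{nh}}+\beta_n\Big). \tag{3.2}$$

*Moreover, with probability tending to one,*

$$\|\psi^\infty-\psi^\circ\|\le C\varepsilon^{1/5}\,\|\psi^\circ-\psi^*\|. \tag{3.3}$$

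**Remark 3.1.** If $r_\pm$ are Lipschitz on $\mathcal Z$, then $\beta_n$ is at most of order $h$. In case (b) with $r_\pm\in C^2(\mathbb R)$ it is at most of order $h^2$, since the design densities are Lipschitz and $r_i'(\pm R)=0$. Then $h=(\log n/n)^{1/5}$ gives the rate $(\log n/n)^{2/5}$, the optimal uniform rate of ordinary nonparametric regression (Stone [19]). By Cesàro's lemma, the averages of Step A (Polyak and Juditsky [18]) have the same limit as $\theta^t$.

The theorem rests on three propositions, stated under its assumptions and proved in Appendix A. Put $N^*=2\mu_+a_+\asymp\varepsilon$ and $s^*=(p_\pm,\,p_\pm r_\pm,\,\mu_\pm,\,N^*)$, so that $\psi(s^*)=\psi^*$.

**Proposition 3.1 (leaving the pooled estimator).** *Let $\chi>0$ be small, and let $\delta_0$ be small in terms of $\chi$. With probability tending to one there are $\tau\le\frac14\log n$ and $y\in[c\chi\delta,C\chi]$ such that, after possibly exchanging the labels,*

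$$\|\theta^\tau_+-\theta^\tau_--yv\|_\infty\le C\chi y,\quad\|\theta^\tau_\pm-\bar r\|_\infty\le Cy,\quad\alpha_\pm^\tau\asymp\delta,\quad F^\tau_\pm\ge c. \tag{3.4}$$

*The constants do not depend on $\chi$.*

**Proposition 3.2 (finding the regimes).** *The constant $\chi$ can be fixed so that, with probability tending to one, (3.4) is followed by a time $\tau'\le\tau+C\log(1/\varepsilon)$ with $\|s^{\tau'}-s^*\|\le C\sqrt\varepsilon$.*

**Proposition 3.3 (contraction).** *There is a constant $c_0>0$ such that, with probability tending to one, $m_n$ is $C\varepsilon^{1/5}$-Lipschitz on $\mathcal B=\{\|\psi-\psi^*\|\le c_0\}$.*

*Proof of Theorem 3.1.* We first bound the error of $\psi^\circ$. The conditional law of $(X_1,\dots,X_n)$ given the data differs from $Q_{\psi^*}$ only in the weight at site $1$. By Lemma 2.2 i), on the event of Lemma 2.3 ii),

$$\big\|m_n(\psi^*)-\mathbb E[s(X)\mid Y_0,\dots,Y_n]\big\|\le C_\varepsilon\frac{\log n}{nh}.$$

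On that event, Lemma 2.3 iii) gives

$$\|G_i(X)-r_iF_i(X)\|_\infty\le C(\eta_n+\beta_n),\qquad\|F_i(X)-p_i\|_\infty=o(1),$$

except with probability $O(1/n)$. Both quantities are $O(\log n)$ throughout the event. The errors of $\pi(X)$ and $N(X)$ have mean absolute value at most $C_\varepsilon n^{-1/2}$. The inequalities of Jensen and Markov now give

$$\|m_n(\psi^*)-s^*\|=o_P(1),\qquad\|\psi^\circ-\psi^*\|=O_P(\eta_n+\beta_n). \tag{3.5}$$

Let $\mathcal S$ be a closed ball of small constant radius around $s^*$, such that $\psi(\cdot)$ is $C$-Lipschitz on $\mathcal S$ and maps it into $\mathcal B$. By Proposition 3.3, $m_n\circ\psi$ is $\frac13$-Lipschitz on $\mathcal S$. By (3.5) it maps $\mathcal S$ into itself. Hence it has a unique fixed point $s^\infty$ there, and $\|s^\infty-s^*\|=o_P(1)$. For $\psi^\infty=\psi(s^\infty)$,

$$\|\psi^\infty-\psi^\circ\|\le C\|m_n(\psi^\infty)-m_n(\psi^*)\|\le C\varepsilon^{1/5}\big(\|\psi^\infty-\psi^\circ\|+\|\psi^\circ-\psi^*\|\big),$$

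which gives (3.3).

By Propositions 3.1 and 3.2, $\|s^{\tau'}-s^\infty\|\le C\sqrt\varepsilon$ at some time $\tau'\le\frac13\log n$. Put $\zeta^{\tau'}=0$ and $\zeta^t=(1-\gamma_t)\zeta^{t-1}+\gamma_t\varsigma^t$, where the noise is replaced by $0$ after the first exit from $\mathcal S$.

For $t\le T_n$, Lemma 3.1 gives $\|\zeta^t\|\le\eta_n$. After $T_n$, consider the martingale $\sum_{T_n<l\le t}\gamma_l\varsigma^l$. At each $z$ its total variance proxy is $C_\varepsilon\sum\gamma_j'^2/(nh)$. By Abel summation, $|\zeta^t(z)|$ is at most $\eta_n$ plus twice the supremum of the modulus of this martingale at $z$. Since $\zeta^t$ is $C/h$-Lipschitz, the exponential maximal inequality on a grid of polynomial size gives

$$\sup_t\|\zeta^t\|=O_P(\eta_n).$$

For fixed $n$ the martingale is finite dimensional and bounded in $L^2$, so it converges almost surely. Abel summation and $\sum\gamma_t=\infty$ then give $\zeta^t\to0$.

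Let $\epsilon_t=\|s^t-s^\infty-\zeta^t\|$. Until the exit from $\mathcal S$, (3.1) implies

$$\epsilon_t\le(1-\tfrac23\gamma_t)\,\epsilon_{t-1}+\tfrac13\gamma_t\|\zeta^{t-1}\|.$$

Therefore $\epsilon_t\le\epsilon_{\tau'}\prod_{\tau'<l\le t}(1-\frac23\gamma_l)+\sup_l\|\zeta^l\|$, and no exit occurs. The same recursion gives $\epsilon_t\to0$, so $\psi^t\to\psi^\infty$. For $t\ge\log n$ the product is at most $n^{-1/2}$. Thus $\sup_{t\ge\log n}\|\psi^t-\psi^\infty\|=O_P(\eta_n)$, and (3.2) follows from (3.3) and (3.5). ∎

## 4. Examples

An admissible start is the periodic labelling made of alternating blocks of length $L$. It has $\delta=2/L+o(1)$, so every $L$ with $2/\delta_0<L<2/\varepsilon$ works. It carries no information about the regimes.

Case (a) contains logistic noise with the crossing curves

$$r_+(y)=2e^{-10y^2},\qquad r_-(y)=\frac2{1+e^{10y}}-1.$$

These are the test functions of [8] without their linear term. Case (b) contains Gaussian noise with the original test functions, held constant outside $[-R,R]$. The theorem also covers two curves that differ by a small amount on one short interval. Closer curves only require more persistence.

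The result has limits. We have not evaluated $\delta_0$, so we make no claim about the numerical transition matrix used in [8]. The theorem does not cover three or more regimes, unbounded regression functions, or a rapidly switching start such as i.i.d. labels.

## Appendix A. Proof of technical results

### Proof of Lemma 2.1

By conditional independence we may replace $W$ by $\mathbb E[W\mid U]$. This is a function of the $U_k$ with $k\le1-L$ or $k\ge L$. Given $(U_0,Y_0)$, the past and the future of $U$ are independent Markov chains. It suffices to couple two versions that have the same $X_0$.

Forwards, use the same path of $X$. By (2.1) the design variables merge with probability at least $c$ at each step.

Backwards, (2.1) and the reversibility of $X$ show that the kernel from $(j,z')$ to $(i,dz)$ lies between $c$ and $C$ times $\mathbb P(X_1=i\mid X_0=j)\,\nu(dz)$. Two chains with a common label therefore merge with probability at least $c$ at each step, while a label changes with probability at most $C\varepsilon$. The coupling fails with probability $O(\rho^L+\varepsilon)$, which proves the first claim.

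For (2.4), note that $\mathbb E[W_j\mid X_0]=\mathbb EW_0+\tilde X_0\,\mathbb E[W_j\tilde X_0]/(\mu_+\mu_-)$. The first claim, centred at time $j$, gives

$$\mathbb E[\tilde X_0\mid X_j,Z_j,Y_j]=(1-\varepsilon)^{|j|}\tilde X_j+O(\rho^{|j|}+\varepsilon).$$

Finally, $\mathbb E[W_j\tilde X_j]=\mu_+\mu_-(\bar W_+-\bar W_-)$. ∎

### Proof of Lemma 2.2

By (2.5), for any end weights, the probabilities of moving to $+$ from $+$ and from $-$ are $m/(m+\kappa)$ and $\kappa m/(\kappa m+1)$ for some $m\in[0,\infty]$. Their difference is at most $(1-\kappa)/(1+\kappa)\le e^{-\kappa}$. Changing one end at a time gives i).

Revealing $\xi_k$ changes the conditional mean of either sum in ii) by at most $C\sum_{j\ge k}|g_j|e^{-\kappa(j-k)}$. The Azuma–Hoeffding inequality and Young's convolution inequality give ii).

For iii), multiply the fields by $\vartheta\in[0,1]$ and differentiate in $\vartheta$. By i), the derivatives of $w_k$ and $\log q_k$ are at most $C\sum_je^{-\kappa|j-k|}|H_j|$ in modulus. The derivative of $w_k$ at $0$ is the displayed linear term. Its second derivative is the sum over $j,l$ of $H_jH_l$ times the third central moment of the indicators at $j,k,l$. Cutting at the larger gap between these sites bounds this moment by $e^{-\kappa(|j-k|+|l-k|)/4}$. Since $\kappa\ge\delta/M$, the claims follow. ∎

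The same differentiation shows that $w_k(\psi)$ and $q_k(\psi)$, computed on $\mathbb Z$, are regular families when $c\varepsilon\le\alpha_\pm\le1/4$. The geometrically weighted sums used below are regular by truncation and (2.2).

### Proof of Lemma 2.3

We use Theorem 2 of Merlevède, Peligrad and Rio [15]. If $A_1,\dots,A_n$ are centred, bounded by $M'$ and geometrically strongly mixing, then

$$\mathbb P\Big(\Big|\sum A_k\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{n\mathsf v+M'^2+xM'\log^2n}\Big). \tag{A.1}$$

Here $\mathsf v=\sup_k\big(\operatorname{var}A_k+2\sum_{j>k}|\operatorname{cov}(A_k,A_j)|\big)$, and $c'$ depends only on the mixing rate. For functions of our uniformly ergodic chain, $\mathsf v\le C_\varepsilon\max_k\mathbb EA_k^2$.

A log-concave density has exponential tails, so $\max|Y_k|\le C\log n$ except with probability $n^{-2}$. Truncate $Y_k$ at this level. The terms $A_k(z)/\mathbb EK_h(z,Z_0)$ are then bounded by $C\log n/h$ and have second moment at most $C/h$. Applying (A.1) on a grid of polynomial size gives iii). The derivative is treated in the same way, with $K'$ in place of $K$.

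In particular, the denominators of $S_n$ are uniformly equivalent to their means. Also,

$$|\partial_zS_nf(z)|\le\frac C{nh^2}\sum_{|Z_k-z|\le h}\big(|f_k|+|S_nf(z)|\big).$$

Since $K(0)>0$, this window is covered by a bounded number of sets $\{K_h(z',\cdot)\ge c\}$. This proves ii).

For i), take a net of indices of mesh $n^{-2\iota}$. The logarithm of its cardinality is at most a constant times $n^{2\iota}/h$. Let $L=\lceil\log^2n\rceil$. With probability tending to one, for all $k\le n$, the envelopes are at most $n^\iota$ and $\sup_\psi|\Xi_k-\Xi_k^{(L)}|\le1/n$. We may therefore restrict $\psi$ to the net and $z$ to a polynomial grid, and replace $\Xi$ by $\Xi^{(L)}$ truncated at $2n^\iota$. This changes both $S_n\Xi$ and $S\Xi_0$ by $o(1)$.

Split the times into residue classes modulo $3L$. In each class the windows mix at a rate that does not depend on $L$. By (A.1), for large $n$, a deviation $n^{-\iota}$ has probability at most

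$$6L\exp(-n^{1-5\iota}h)\le6L\exp(-n^{3\iota}/h).$$

A union bound concludes. ∎

### Proof of Lemma 3.1

The coefficients of $\mathbf 1_+(\xi_k)$ in $F_i(z)$ and $G_i(z)$, and in $h$ times their derivatives, have sum of squares at most $C\|S_n(1+Y^2)\|_\infty/(nh)\le C/(nh)$. Apply Lemma 2.2 ii) on a polynomial grid, and use K1 between grid points. The coordinates $\pi_i$ and $N$ follow directly from Lemma 2.2 ii). ∎

In the rest of the appendix we discard the event, of probability $o(1)$, that the bound of Lemma 3.1 fails at some $t\le T_n$ where it applies.

### Proof of Proposition 3.1

Condition on $\xi^0$. Define the local covariance $\mathcal C_nf=S_n(Yf)-\hat r\,S_nf$, which vanishes on constant sequences. By Lemma 2.3 ii),

$$\|\mathcal C_nf\|_\infty+h\operatorname{Lip}(\mathcal C_nf)\le C\,\|S_n((1+|Y|)|f|)\|_\infty. \tag{A.2}$$

We use the norm $\|u\|_*=\max(\|u\|_\infty,\ \delta h\operatorname{Lip}u)$. Put $u^t=\mathcal C_n(\mathbf 1_+(\xi^t_k))$. For $t\le T_n$ we have $\theta^t_\pm=\hat r\pm u^t/F^t_\pm$. Let

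$$d_t=\max\big(\|F_+^t-\pi_+^0\|_\infty,\ |\pi^t_+-\pi^0_+|,\ |\log(N^t/N^0)|\big),\qquad\Sigma_t=\sum_{l=0}^t(\|u^l\|_*+\eta_n).$$

Apply Lemma 2.3 iii) with $f_k=\mathbf 1_+(\xi_k^0)-\pi_+^0$. These weights sum to zero, so $d_0+\|u^0\|_*\le C\eta_n$.

*Step 1: linearization.* Suppose that $d_t+\|u^t\|_*/\delta$ is below a small constant. Then $\alpha_\pm^t\asymp\delta$, and the mean value theorem gives

$$\pi^t_+\pi^t_-H_j=u^t(Z_j)V'(Y_j-\hat r(Z_j))+O\big(\|u^t\|_*(d_t+\|u^t\|_*)\Upsilon_j\big).$$

Also $|(1-\alpha_+^t-\alpha_-^t)^j-(1-\delta)^j|\le Cd_te^{-c\delta j}$ for $j\ge0$. Define

$$L_nu=\mathcal C_n\Big(k\mapsto\sum_{j=1}^n(1-\delta)^{|j-k|}u(Z_j)V'(Y_j-\hat r(Z_j))\Big).$$

Use Lemma 2.2 iii) with $x=C\|u^t\|_*/\delta$. By Lemma 2.3 i), the kernel averages and the plain average of $(1+|Y_k|)e^{C\Gamma_k}$ are bounded by a constant. Hence

$$d_{t+1}\le d_t+C\|u^t\|_*/\delta+C\eta_n.$$

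By (A.2), the conditional mean of $u^{t+1}$ differs from $L_nu^t$ by at most $C(\|u^t\|_*/\delta)(d_t+\|u^t\|_*/\delta)$ in the norm $\|\cdot\|_*$. By induction, as long as $\Sigma_t\le c\delta$,

$$d_{t+1}\le C\Sigma_t/\delta,\qquad u^{t+1}=L_nu^t+\mathrm{rem}_t+\tilde\varsigma^{t+1},\qquad\|\mathrm{rem}_t\|_*\le C(\Sigma_t/\delta)^2. \tag{A.3}$$

Here $\tilde\varsigma^{t+1}$ is the simulation noise in $u^{t+1}$, and $\|\tilde\varsigma^{t+1}\|_*\le C\eta_n$.

*Step 2: $L_n$ is almost of rank one.* Let $\|u\|_*\le1$ and $W_j=u(Z_j)V'(\tilde Y_j)$. Write $\bar W_i(u)=\mathbb E[W_0\mid X_0=i]$. By Lemma 2.3 i) and the continuity of $\bar r$, uniformly in $u$ and $\delta$,

$$L_nu=S\Big[\tilde Y_0\sum_{j\in\mathbb Z}(1-\delta)^{|j|}W_j\Big]+o(1).$$

The terms with $j\notin[1,n]$ contribute only $O_P(\log n/(nh))$. By (2.4), and trivially for $j=0$,

$$\mathbb E[\tilde Y_0W_j\mid Z_0]=(1-\varepsilon)^{|j|}\big(\bar W_+(u)-\bar W_-(u)\big)v(Z_0)+O(\rho^{|j|}+\varepsilon).$$

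The weighted sum of the errors is $O(1)$, because $\varepsilon\le\delta$. By (2.3) and E3, $\bar W_+(v)-\bar W_-(v)\asymp1$. Put

$$D(u)=\frac{\bar W_+(u)-\bar W_-(u)}{\bar W_+(v)-\bar W_-(v)},\qquad\lambda=\big(\bar W_+(v)-\bar W_-(v)\big)\sum_j\big[(1-\delta)(1-\varepsilon)\big]^{|j|}\asymp\frac1\delta.$$

Let $v_n=\mathcal C_n(\mathbf 1_+(X_k))$. Then $\|v_n-v\|_\infty=o(1)$ and $h\operatorname{Lip}v_n\le C$. Write

$$L_nu=\lambda D(u)v_n+L_n^0u.$$

We have shown that $\|L_n^0u\|_\infty\le C$, and (A.2) gives $\delta h\operatorname{Lip}(L^0_nu)\le C$. So $L_n^0$ has operator norm at most $C$ for $\|\cdot\|_*$.

The number $\lambda D(\lambda'-L_n^0)^{-1}v_n$ is close to $2$ at $\lambda'=\lambda/2$ and close to $1/2$ at $\lambda'=2\lambda$. It therefore equals $1$ at some $\lambda_n$ in between. The functional $D_n=\lambda D(\lambda_n-L_n^0)^{-1}$ satisfies

$$\|D_n\|\le C,\qquad D_nv_n=1,\qquad D_nL_n=\lambda_nD_n.$$

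*Step 3: the noise excites this direction.* Condition also on $(X,Y)$, and put $y_t=D_nu^t$. Then $y_t=\sum g_k\mathbf 1_+(\xi_k^t)$ with fixed coefficients, and $|g_k|\le C\log n/(nh)$ by (A.2). Since $\sum g_k\mathbf 1_+(X_k)=D_nv_n=1$, we have

$$\sigma^2:=\sum g_k^2\ge1/n.$$

By S1, $\max|g_k|=o(\sigma)$ and $\eta_n^2=o(\sigma)$.

Fix $M\ge1$ and an integer $t_0$. For $t\le t_0$, (A.3) bounds $\Sigma_t$ by a multiple of $\eta_n$ depending on $\varepsilon$ and $t_0$. In particular all $|H_k|\le1$.

One parity class of sites carries at least half of $\sigma^2$. Given the other class, its labels are independent, with probabilities in $[c_\varepsilon,1-c_\varepsilon]$. By the Berry–Esseen theorem, the conditional distribution function of $y_{t+1}$ is within $o(1)$ of a normal one with variance at least $c_\varepsilon\sigma^2$. Whatever its mean, $|y_{t+1}|\ge M\sigma$ has conditional probability at least some $p=p(M,\varepsilon)>0$.

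Thus, except with probability $(1-p)^{t_0}+o(1)$, there is a first time $t_1\le t_0$ with $|y_{t_1}|\ge M\sigma$. By Lemma 2.2 ii) and Chebyshev's inequality, except with probability $C_\varepsilon/M^2$,

$$|D_n\tilde\varsigma^{t+1}|\le2^{t-t_1}M\sigma$$

for all $t\ge t_1$ at which (A.3) applies. Both exceptional probabilities can be made arbitrarily small by choosing first $M$ and then $t_0$.

*Step 4: growth.* For a constant $c_1\le1$ fixed below, consider the statement

$$2^{t-t_1}M\sigma\le|y_t|\le c_1\chi\delta,\qquad\Sigma_t^2\le\chi\delta|y_t|. \tag{A.4}$$

It holds at $t_1$ for large $n$, since $\eta_n\to0$ and $\eta_n^2=o(\sigma)$.

Suppose it holds at $t$. Then $\Sigma_t\le\chi\delta$, so (A.3) applies and $\|\mathrm{rem}_t\|_*\le C\chi|y_t|/\delta$. Applying $D_n$ to (A.3) gives

$$\lambda_n/2\le|y_{t+1}/y_t|\le2\lambda_n.$$

The projection $u\mapsto u-(D_nu)v_n$ annihilates $v_n$. Applying it to (A.3) gives

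$$\|u^{t+1}-y_{t+1}v_n\|_*\le C(\Sigma_t+\chi|y_{t+1}|). \tag{A.5}$$

Consequently $\Sigma_{t+1}\le C_1(\Sigma_t+|y_{t+1}|)$ with $C_1\ge1$. Also $\Sigma_t^2\le C\chi\delta^2|y_{t+1}|$. Take $c_1=1/(4C_1^2)$. If $|y_{t+1}|\le c_1\chi\delta$, these two bounds give (A.4) at time $t+1$.

Otherwise put $\tau=t+1$. Then $c_1\chi\delta<|y_\tau|\le C\chi$, $d_\tau\le C\chi$ and $\Sigma_t\le C\sqrt\delta\,|y_\tau|$. For $\delta_0\le\chi^2$, (A.5) yields $\|u^\tau-y_\tau v\|_\infty\le C\chi|y_\tau|$.

Exchanging the labels changes the sign of $u^\tau$. Since $\theta_+^\tau-\theta_-^\tau=u^\tau/(F^\tau_+F^\tau_-)$, we obtain (3.4) with $y=|y_\tau|/(\pi^0_+\pi^0_-)$. Finally, $|y_t|$ starts above $n^{-1/2}$ and grows by a factor at least $\lambda_n/2\ge e^3$ at each step. So $\tau\le\frac14\log n$ for large $n$. ∎

### Two lemmas on wrong labels

Put $\Lambda_k=-X_k(H_k+b)$. This is the change in the exponent of (2.5) when site $k$ receives the wrong label.

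**Lemma A.1.** *Let $|\theta_\pm|\le B+1$, $\alpha_\pm\le1/4$ and $\vartheta\in\{3/4,7/8\}$. Put*

$$\mathcal V_i(z)=-\log\mathbb E[e^{\vartheta\Lambda_0}\mid X_0=i,Z_0=z].$$

*i) There is a constant $c_*>0$ with the following property. If $\mathcal V_\pm\ge x\big((r_+-r_-)^2-c_*\big)$ for some $x\in(0,1]$, then, with $\ell=cx$ and for every finite interval $I$,*

$$\mathbb E\Big[\exp\Big(\vartheta\sum_{k\in I}\Lambda_k\Big)\,\Big|\,X,Z_0\Big]\le Ce^{-\ell|I|}. \tag{A.6}$$

*ii) If $\theta_i=r_-+t_i(r_+-r_-)+O(\epsilon)$ for functions $0\le t_-\le t_+\le1$, then*

$$\mathcal V_\pm\ge c(t_+-t_-)^2(r_+-r_-)^2-C(\epsilon+\alpha_++\alpha_-).$$

*Proof.* i) Fix $X$. For $k\in I$, tilt the law of $Y_k$ given the past by the density $e^{\vartheta\Lambda_k+\mathcal V_{X_k}(Z_k)}$. By (2.1) and (2.2), the tilted design is a Markov chain whose transition laws $\tilde\nu$ lie between $c\nu$ and $C\nu$. For every such law, and small $c_*$,

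$$\int e^{-\mathcal V_i}\,d\tilde\nu\le e^{xc_*}(1-cx\Delta^2)\le e^{-\ell}.$$

For $f\ge0$, $\mathbb E[f(Z_0)\exp(\vartheta\sum_I\Lambda_k)\mid X]$ is the tilted mean of $f(Z_0)\prod_Ie^{-\mathcal V_{X_k}(Z_k)}$. Integrating from the right bounds it by $Ce^{-\ell|I|}\int f\,d\nu$. The density of $Z_0$ given $X$ is at least $c$, so (A.6) follows.

ii) The number $\mathcal V_i(z)$ is Lipschitz in $(\theta_+(z),\theta_-(z),b)$, so we may take $\epsilon=b=0$. Consider $i=+$ and $r_-\le\theta_-\le\theta_+\le r_+$ at $z$; the other cases are symmetric.

By convexity, $\Lambda_0$ is nonincreasing in $Y_0$. Lowering the mean of $Y_0$ from $r_+$ to $\theta_+$ therefore increases the expectation, to

$$\int e^{-(1-\vartheta)V(y)-\vartheta V(y+m)}\,dy,\qquad m=\theta_+-\theta_-.$$

Strict convexity gives $(1-\vartheta)V(y)+\vartheta V(y+m)\ge V(y+\vartheta m)+cm^2\mathbf 1\{|y|\le1\}$. So the integral is at most $1-cm^2$. ∎

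Call $\psi$ *$\ell$-separating*, for $\ell\le1$, if $|\theta_\pm|\le B+1$, $c\varepsilon\le\alpha_\pm\le1/4$, and (A.6) holds with $\vartheta=3/4$.

Let $\bar m(\psi)$ be the population version of $m_n(\psi)$, computed from the restoration law on $\mathbb Z$. It has $F_+=Sw_0$, $G_+=S(w_0Y_0)$, $\pi_+=\mathbb Ew_0$ and $N=\mathbb Eq_0$. The coordinates for the label $-$ use $1-w_0$.

**Lemma A.2.** *If $\psi$ is $\ell$-separating, the coordinates $F_\pm,G_\pm,\pi_\pm$ of $\bar m(\psi)$ are within $C\sqrt\kappa/\ell+o(1)$ of those of $s^*$, and*

$$-C\varepsilon\sqrt\kappa/\ell\le N-N^*\le C\kappa^{3/2}/\ell.$$

*Proof.* By Lemma 2.2 i), we may condition on $\xi=X$ at the ends of a long segment and then pass to the limit.

Let $\mathcal E_I$ be the event that $I$ is a maximal interval of wrong labels. Let $\partial_I\in\{0,1,2\}$ count the boundary edges of $I$ at which $X$ switches. Then

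$$\#\xi-\#X=\sum_I(2-2\partial_I)\mathbf 1_{\mathcal E_I}.$$

Correcting the labels on $I$ is an injective map. So (2.5) gives

$$Q_\psi(\mathcal E_I)\le P_I:=\min\Big(1,\ \kappa^{2-2\partial_I}\exp\sum_I\Lambda_k\Big).$$

Use $\min(1,x)\le x^{3/4}$ when $\partial_I\le1$. When $\partial_I=2$, use $\min(1,x)\le x^{1/4}$ and Jensen's inequality. By (A.6),

$$\mathbb E[P_I\mathbf 1\{\partial_I=j\}\mid Z_0]\le Ce^{-\ell|I|/3}\times\begin{cases}\kappa^{3/2},&j=0,\\ \varepsilon,&j=1,\\ \varepsilon^2\kappa^{-1/2},&j=2.\end{cases} \tag{A.7}$$

Recall that $\varepsilon\le C\kappa$. Summing over $I\ni0$ gives $\mathbb E[Q_\psi(\xi_0\ne X_0)\mid Z_0]\le C\kappa/\ell^2$. The first claim follows by the Cauchy–Schwarz inequality and continuity. For $N$, sum over the intervals with a given left end. Only $\partial_I=0$ adds switches, and only $\partial_I=2$ removes them. ∎

### Proof of Proposition 3.2

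Every iterate met below has $F_\pm\ge c$ and $c\varepsilon\le\alpha_\pm\le1/4$. Its functions are therefore bounded and $C/h$-Lipschitz. Lemmas 2.2 i), 2.3 i) and 3.1 give $s^{t+1}=\bar m(\psi^t)+o(1)$, uniformly over such parameters. It thus suffices to study $\bar m$ at deterministic parameters. The $o(1)$ terms are absorbed in the errors below, since $\varepsilon$ is fixed.

Let $\psi$ satisfy (3.4). Then $H_0=y\,v(Z_0)V'(\tilde Y_0)+O(\chi y\Upsilon_0)$, and (2.3) gives

$$i\,\mathbb E[H_0\mid X_0=i,Z_0]\ge cy\big((r_+-r_-)^2(Z_0)-C\chi\big). \tag{A.8}$$

Put $\bar H_i=\mathbb E[H_0\mid X_0=i]$. For small $\chi$ we have $\bar H_+\asymp y$ and $-\bar H_-\asymp y$.

*Step 1: the case $y\ge\delta^{1/10}$.* With $\vartheta=3/4$,

$$\mathcal V_i=\tfrac34\,i\,\mathbb E[H_0\mid X_0=i,Z_0]+O(y^2+\delta),$$

and the error is $O(\chi y)$. Fix $\chi$ so small that (A.8) implies the hypothesis of Lemma A.1 i). Then $\psi$ is $c\delta^{1/10}$-separating, with $\kappa\asymp\delta$. From now on $\chi$ is one of the constants.

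*Step 2: the case $c\delta\le y<\delta^{1/10}$.* We show that the next iterate is $c$-separating, with $\kappa\le C\delta^{1/10}$.

Put $\omega_i=\mathbb E[w_0\mid X_0=i]$ and $\epsilon=\delta^{1/20}$. Deleting the fields at the sites $|j|<L=\lceil1/\epsilon\rceil$ changes $w_0$ by at most $\sum_{|j|<L}|H_j|$. Apply Lemma 2.1 to the modified probability. This gives

$$\mathbb E[w_0\mid X_0,Z_0,Y_0]=\omega_{X_0}+O(\epsilon\Upsilon_0). \tag{A.9}$$

We claim that

$$\omega_+-\omega_-\ge c. \tag{A.10}$$

Suppose first that $y\ge C_2\delta$, for a large constant $C_2$. Convexity of the logarithm of the partition function gives

$$\sum_kw_kH_k\ge\log\sum_xP_\alpha(x)\exp\sum_kH_k\mathbf 1_+(x_k).$$

Cut time into blocks of $T=\lceil c_2/\delta\rceil$ steps, where $c_2\le1/2$. Keep only the paths that agree with $X$ at the ends of all blocks, and throughout each block in which $X$ does not switch.

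A block without a true switch has conditional $P_\alpha$-probability at least $e^{-C\delta T}$. Any other block has conditional probability at least $c\,c_2$, and the expected proportion of such blocks is at most $\varepsilon T\le2c_2$. Also $\mathbb E[|H_k|\mid X]\le Cy$. Take expectations, divide by the length and pass to the limit:

$$\mathbb E[w_0H_0]\ge\mu_+\bar H_+-Cc_2y-C\delta\log(1/c_2).$$

By (A.9), the left side is $\sum_i\mu_i\omega_i\bar H_i+O(\epsilon y)$. Hence

$$(1-\omega_+)+\omega_-\le C\big(c_2+\epsilon+C_2^{-1}\log(1/c_2)\big).$$

This is at most $1/2$ if we choose first $c_2$ and then $C_2$.

Suppose now that $y<C_2\delta$. Put $\tilde H_k=H_k-\mathbb EH_0$, and move the constant $\mathbb EH_0$ into $b$. There are switching probabilities $\alpha'_\pm$ with the same $\kappa$ and this new value of $b$. Indeed, their odds solve $o_+o_-=\kappa^2$ and $(1+o_-)/(1+o_+)=e^b$. Since the new $b$ is $O(\delta)$, we have $\alpha'_\pm\asymp\delta$.

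Let $w_0^\vartheta$ correspond to $\alpha'$ and the fields $\vartheta\tilde H$, so that $w_0^1=w_0$. By the same convexity, $\mathbb E[w_0^\vartheta\tilde H_0]$ is nondecreasing in $\vartheta$. By (2.4),

$$\mathbb E[\tilde H_0\tilde H_j]=\mu_+\mu_-(1-\varepsilon)^{|j|}(\bar H_+-\bar H_-)^2+O\big(y^2(\rho^{|j|}+\varepsilon)\big).$$

Take $\vartheta=c_3\delta/y\le1$, with $c_3$ small. Lemma 2.2 iii) gives

$$\mathbb E[w_0\tilde H_0]\ge\mathbb E[w_0^\vartheta\tilde H_0]\ge c\,c_3y-Cc_3^2y\ge cy.$$

By (A.9), the left side is $\mu_+\mu_-(\omega_+-\omega_-)(\bar H_+-\bar H_-)+O(\epsilon y)$. This completes the proof of (A.10).

By (A.9) again, the next statistic has

$$F_+=\sum_i\omega_ip_i+O(\epsilon),\qquad G_+=\sum_i\omega_ip_ir_i+O(\epsilon),$$

and likewise for the label $-$, with $1-\omega_i$ in place of $\omega_i$. So $F_\pm,\pi_\pm\ge c$, and the new functions are $r_-+t_\pm(r_+-r_-)+O(\epsilon)$, where

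$$t_+=\frac{\omega_+p_+}{\sum\omega_ip_i},\qquad t_-=\frac{(1-\omega_+)p_+}{\sum(1-\omega_i)p_i},\qquad t_+-t_-\ge p_+p_-(\omega_+-\omega_-)\ge c.$$

It remains to bound the new switching rate $N$. The relative entropy of $Q_\psi$ with respect to $P_\alpha$ is at most $\sum|H_k|$. The logarithm of the $P_\alpha$-mean of $e^{\#x}$ is at most $Cn\delta$. The entropy inequality gives $N\le C(y+\delta)\le C\delta^{1/10}$.

For the lower bound, use the stationarity of $(\xi,X)$ and (A.10). For every $L$,

$$c\le\frac1L\sum_{k=0}^{L-1}\mathbb E[\mathbf 1_+(\xi_k)\tilde X_k]\le\mathbb E\Big|\frac1L\sum_{k=0}^{L-1}\tilde X_k\Big|+LN\le(L\varepsilon)^{-1/2}+LN.$$

Taking $L=\lceil C/\varepsilon\rceil$ gives $N\ge c\varepsilon$. Lemma A.1 now shows that the new parameter is $c$-separating.

*Step 3: conclusion.* In both cases we have reached an $\ell$-separating parameter with $\kappa\le C\delta^{1/10}$ and $\sqrt\kappa/\ell\le C\delta^{1/20}$. By Lemma A.2, the next iterate satisfies

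$$\theta_\pm=r_\pm+O(\delta^{1/20}),\qquad\pi_\pm\ge\mu_0/2,\qquad N\ge N^*/2,\qquad\kappa_{\rm new}\le C\varepsilon+\kappa/2.$$

By Lemma A.1 with $t_+=1$ and $t_-=0$, it is $c$-separating. The argument can therefore be repeated with fixed constants. After $C\log(1/\varepsilon)$ steps, $\kappa\le C\varepsilon$. One more use of Lemma A.2 gives $\|s^{\tau'}-s^*\|\le C\sqrt\varepsilon$. ∎

### Proof of Proposition 3.3

For small $c_0$, all parameters in $\mathcal B$ have $\kappa\asymp\varepsilon$ and

$$\Lambda_k\le\bar\Lambda_k:=\Lambda_k(\psi^*)+Cc_0\Upsilon_k.$$

By Lemma A.1, $\psi^*$ satisfies (A.6) with $\vartheta=7/8$ and $\ell=c$. By (2.2) and conditional independence, the mean of $\exp(Cc_0\sum_I\Upsilon_k)$ given $U$ is at most $e^{C'c_0|I|}$. Hölder's inequality with exponents $7/6$ and $7$ shows that, for small $c_0$, $\bar\Lambda$ satisfies (A.6) with $\vartheta=3/4$ and $\ell=c$. Hence (A.7) holds for $\bar P_I=\sup_{\mathcal B}P_I$, with $\kappa$ replaced by $\varepsilon$.

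Let $\xi,\xi'$ be independent draws from $Q_\psi$, and let $J\subset[2,n-1]$ be an interval inside which $X$ switches $N_J$ times. Fix both paths outside $J$. Using (2.5), compare the total weight of the pairs with $\xi'=-\xi$ on $J$ to the weight of the pair $\xi=\xi'=X$ on $J$. The probability that the copies disagree throughout $J$ is at most

$$P'_J=\sup_{\mathcal B}\min\Big(1,\ 2(1+\kappa^2)^{|J|}\kappa^{-4-2N_J}\exp\sum_J\Lambda_k\Big).$$

Put $P'_\emptyset=1$. Take the power $1/4$, and use $\mathbb E(c\varepsilon)^{-N_J/2}\le(1+C\sqrt\varepsilon)^{|J|}$. For small $\varepsilon$ this gives

$$\mathbb E[P'_J\mid Z_0]\le C\varepsilon^{-1}e^{-c|J|}. \tag{A.11}$$

Move $\psi$ at unit speed along a segment in $\mathcal B$. The derivative of the logarithm of the weight (2.5) has the form $\sum_j\phi_j(x_{j-1},x_j)$, with $|\phi_j|\le C\Upsilon_j$. The derivative of $Q_\psi(\mathcal E_I)$ is thus the sum over $j$ of the means of

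$$\mathbf 1_{\mathcal E_I}(\xi)\big(\phi_j(\xi)-\phi_j(\xi')\big).$$

Let $J(I,j)$ be the set of sites strictly between $I$ and $j$. If the copies agree somewhere in this set, exchange them beyond the agreement site closest to $I$. This preserves their joint law and the event $\mathcal E_I$, and it reverses the sign of the difference. Only complete disagreement contributes. The derivative of $Q_\psi(\mathcal E_I)$ is therefore bounded in modulus by

$$R_I=C\sum_j\Upsilon_j\min\big(\bar P_I,P'_{J(I,j)}\big).$$

For intervals containing $1$ or $n$, the same bound holds with $\bar P_I=\min(1,C_\varepsilon\exp\sum_I\bar\Lambda_k)$. The sum of $|I|R_I$ over these intervals has mean at most $C_\varepsilon$. They contribute $O_P(\log n/(nh))$ to the derivative of $m_n$.

Apart from these intervals, the derivatives of $F_\pm,G_\pm,\pi_\pm$ are bounded by averages of $\Xi_k$, and that of $N$ by a constant times the average of $\Xi_k'$, where

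$$\Xi_k=(1+|Y_k|)\sum_{I\ni k}R_I,\qquad\Xi'_k=\sum_{I:\,\min I=k}\mathbf 1\{\partial_I\ne1\}R_I.$$

Here we have extended all sums to $\mathbb Z$. Intervals with $\partial_I=1$ do not appear in $\Xi'_k$ because they do not change the number of switches.

Use $\min(P,P')\le P^{17/20}P'^{\,1/20}$ and Hölder's inequality, leaving the weight $1/10$ for $(1+|Y_0|)\Upsilon_j$. From (A.7) and (A.11),

$$\mathbb E[\Xi_0\mid Z_0]\le C\varepsilon^{17/20-1/20}=C\varepsilon^{4/5},\qquad\mathbb E\Xi_0'\le C\varepsilon^{51/40-1/20}\le C\varepsilon^{6/5}.$$

The terms of these series are local, and their $L^p$ norms decrease exponentially in $|I|+|J|$ for every $p$. So $\Xi$ and $\Xi'$ are regular, and Lemma 2.3 i) transfers the two bounds to the sample averages. Since the norm divides $N$ by $\varepsilon$, the derivative of $m_n$ has norm at most $C\varepsilon^{1/5}$ on the convex set $\mathcal B$. ∎
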